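\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{Gradient descent for generalized eigenvalue problems\\ from an arbitrary initial point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which eigenvalue of a symmetric definite problem $Ax=\lambda Bx$ is found by gradient descent on the unconstrained functional of Auchmuty and Kim. For every noncritical initial point $x_0$ and almost every choice of stepsizes, it is the smallest eigenvalue on the smallest common invariant subspace of $A$ and $B$ containing $x_0$. At most the first $N$ stepsizes need to be generic, where $N$ is the size of the matrices. Hence, for a generic pair $A,B$, a global minimizer is found almost surely from every noncritical point, even from an eigenvector of a wrong eigenvalue. Such a description was known when $B=I$ or when $B$ is inverted at each step, whereas earlier guarantees in the general case required a random initial point. For independent random stepsizes we also bound the expected error by a geometric sequence, uniformly in the initial point. The proofs rest on an algebraic rigidity property of the set of points that the method can reach.
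\end{abstract}

\section{Introduction}

Let $A$ and $B$ be real symmetric $N\times N$ matrices with $B$ positive definite. We are interested in the smallest eigenvalue of
\begin{equation}\label{gep}
Ax=\lambda Bx
\end{equation}
when the only affordable operations are products with $A$ and $B$. If $B=I$, the outcome of the simplest iterations can be read off from the expansion of the initial vector in eigenvectors. This suggests a question: ``Which eigenvalue does an iteration without matrix inversion find from a given initial vector when $A$ and $B$ do not commute?''

Our starting point is the work \cite{Kim} of Y.~Kim, who studied the functional
\begin{equation}\label{functional}
F(x)=\frac12\ip{x}{Ax}+\frac\gamma2\ip{x}{Bx}-\gamma\sqrt{\ip{x}{Bx}},
\end{equation}
of a type introduced by G.~Auchmuty \cite{Auch}, and the gradient descent method
\begin{equation}\label{gd}
x_{k+1}=x_k-\alpha_k\nabla F(x_k).
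\end{equation}
Put $L=\|A+\gamma B\|_{op}$. For $B=I$ and a constant stepsize below $1/L$, Theorem~2 of \cite{Kim} describes the limit for every $x_0\ne0$: it is an eigenvector for the smallest eigenvalue present in the expansion of $x_0$. For general $B$, Theorem~3 of \cite{Kim} gives convergence, with a smaller stepsize, to an eigenvector whose eigenvalue is not identified. The smallest eigenvalue is obtained there by applying $B^{-1}$ at every step.

The strongest later result on \eqref{gd} that we know of is due to X.~Liu and Y.~Xia \cite[Theorem~3.5]{LX}. In our normalization, if both the initial point and a constant stepsize in $(0,2/L)$ are drawn at random, then \eqref{gd} converges to a global minimizer with probability one. This builds on the theory of saddle point avoidance for almost every initial point; see \cite{Lee,SM} and the recent developments in \cite{MB1,MB2}. For the related gradient methods on the Rayleigh quotient, explicit rates of convergence to the smallest eigenvalue are known from sufficiently good initial vectors \cite{KN,AKSV}.

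Two points are left open by these works. First, a statement about almost every initial point says nothing about a particular one, such as a sparse vector or the solution of a nearby problem. So it is not a counterpart of Theorem~2 of \cite{Kim}. Z.~Chen, Y.~Li and J.~Lu \cite{CLL} do prove saddle avoidance from every point other than a saddle, but for coordinate descent with random directions as well as random stepsizes, and under a nondegeneracy assumption on the unstable subspaces. In \eqref{gd} the direction is prescribed. Second, the almost sure results do not bound the number of iterations.

We address both points. Let $K(x_0)$ be the smallest subspace that contains $x_0$ and is invariant under $A$ and $B$. No method that starts from $x_0$ and forms linear combinations of products with $A$ and $B$ can leave $K(x_0)$.
\begin{enumerate}[1)]
\item From \emph{every} noncritical $x_0\neq0$, and for almost every choice of the first $\dim K(x_0)$ stepsizes, \eqref{gd} finds the smallest eigenvalue on $K(x_0)$ (Theorem~\ref{thm:main}). Nothing is assumed about multiplicities. The same theorem removes the randomness of the stepsize from the result of \cite{LX}.
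\item With independent uniform stepsizes below $1/L$, the expected error after $k$ steps is at most $Ce^{-ck}/\Delta(x_0)$ (Theorem~\ref{thm:rate}). Here $C,c$ are uniform over bounded sets of initial points. The function $\Delta$ is explicit, and vanishes only if $x_0$ is critical or $K(x_0)$ contains no global minimizer.
\end{enumerate}

The proof in \cite{Kim} for $B=I$ follows each eigenvector component separately, which is no longer possible when $AB\ne BA$. We instead regard the stepsizes as controls and study the reachable set. This view of eigenvalue algorithms was developed by U.~Helmke and P.~A.~Fuhrmann \cite{HF} and J.~Jordan \cite{Jordan}, and the stabilization of the dimension of reachable sets is a standard device in control theory \cite{JS}. Our main new ingredient is Lemma~\ref{lem:rigid}. It uses the square root in \eqref{functional} to show that the algebraic closure of the reachable set is invariant under \emph{all} linear combinations of $I$, $A$ and $B$, although each step has only one free parameter.

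Section~\ref{sec:gep} contains the description of the limit and the rate of convergence. Section~\ref{sec:variants} treats preconditioning and polynomial functionals. Section~\ref{sec:examples} gives examples and shows that neither the bound $2/L$ nor the exceptional set of stepsizes can be dispensed with.

\section{The generalized eigenvalue problem in finite dimensions}\label{sec:gep}

We denote the eigenvalues of \eqref{gep} by $\lambda_1\le\dots\le\lambda_N$ and fix $\gamma>\max(0,-\lambda_1)$. Then $M=A+\gamma B$ is positive definite, and $L=\|M\|_{op}$. With $\|x\|_B=\sqrt{\ip{x}{Bx}}$ we set, for $x\ne0$,
$$
s(x)=\frac{\gamma}{\|x\|_B},\qquad S(x)=M-s(x)B,\qquad g(x)=\nabla F(x)=S(x)x .
$$
One step of \eqref{gd} is the map $T_\alpha x=(I-\alpha S(x))x$. We also have
\begin{equation}\label{hess}
\nabla^2F(x)=M-G(x),\qquad G(x)=s(x)\Big(B-\frac{Bx(Bx)^T}{\|x\|_B^2}\Big),
\end{equation}
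where $G(x)$ is positive semidefinite with kernel $\R x$. The set $\Sigma$ of nonzero critical points of $F$ consists of the solutions of \eqref{gep} with $\|x\|_B=\gamma/(\gamma+\lambda)$. It is compact, and $F(\Sigma)$ consists of the numbers $-\gamma^2/(2(\gamma+\lambda_i))$. The one with $i=1$ is the global minimum $F_{\min}$.

For $x\ne0$, let $K(x)$ be the smallest subspace containing $x$ that is invariant under $A$ and $B$, and let
$$
\lambda(x)=\min_{0\ne y\in K(x)}\frac{\ip{y}{Ay}}{\ip{y}{By}} .
$$
For a minimizing $y$, the vector $(A-\lambda(x)B)y$ lies in $K(x)\cap K(x)^\perp$. So $\lambda(x)$ is the smallest eigenvalue of \eqref{gep} with an eigenvector in $K(x)$.

Unless stated otherwise, stepsizes belong to a fixed interval $[a,b]$ with $0<a<b<2/L$. The letters $C,c$ denote positive constants that may change from line to line.

\begin{lemma}\label{lem:eb}
There is $C_0>0$ such that, for all $x\ne0$,
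$$
\dist(x,\Sigma)\le C_0\|g(x)\|,\qquad \dist(F(x),F(\Sigma))\le C_0\|g(x)\|^2 .
$$
\end{lemma}

\begin{proof}
Let $y$ be the coordinate vector of $x$ in a $B$-orthonormal basis of eigenvectors, and put $m_i=\gamma+\lambda_i$, $r=\|y\|$, $s=\gamma/r$. Then $F=\frac12\sum m_iy_i^2-\gamma r$. Its gradient $\tilde g$ in these coordinates has entries $(m_i-s)y_i$, and $\|\tilde g\|\le C\|g(x)\|$.

Let $m$ be one of the $m_i$ closest to $s$, and let $y'$ be the part of $y$ on the indices with $m_i\ne m$. Then $|mr-\gamma|=|m-s|r\le\|\tilde g\|$. Since $|m_i-m|\le2|m_i-s|$, we also have $\|y'\|\le C\|\tilde g\|$. The distance from $y$ to the critical sphere $\{y'=0,\ r=\gamma/m\}$ is at most $2\|y'\|+|r-\gamma/m|$, which gives the first bound. The second follows from
$$
F+\frac{\gamma^2}{2m}=\frac12\sum_i(m_i-m)y_i^2+\frac{(mr-\gamma)^2}{2m}.
$$
\end{proof}

The next lemma is a uniform version of the usual finite length argument of \L ojasiewicz; compare \cite{AMA}.

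\begin{lemma}\label{lem:length}
Let $\kappa=a(1-bL/2)$, and enlarge $C_0$ so that $C_0>\kappa$. If no iterate of \eqref{gd} is zero, then $F(x_k)$ is nonincreasing,
\begin{equation}\label{length}
\sum_{k\ge0}\|g(x_k)\|\le\frac{\sqrt{C_0+\kappa}}{\kappa}\int_{F_{\min}}^{F(x_0)}\frac{dt}{\sqrt{\dist(t,F(\Sigma))}}<\infty ,
\end{equation}
and $x_k$ converges geometrically to a point of $\Sigma$. If $F_*\le F(x_k)$ is a critical value closest to $F(x_k)$, then
\begin{equation}\label{contract}
F(x_{k+1})-F_*\le(1-\kappa/C_0)(F(x_k)-F_*).
\end{equation}
\end{lemma}

\begin{proof}
Write $g_k=g(x_k)$. Since $-\gamma\|\cdot\|_B$ is concave,
\begin{equation}\label{descent}
F(x_{k+1})\le F(x_k)-\alpha_k\|g_k\|^2+\tfrac12\alpha_k^2L\|g_k\|^2\le F(x_k)-\kappa\|g_k\|^2 .
\end{equation}
So the intervals $[F(x_k)-\kappa\|g_k\|^2,F(x_k)]$ lie in $[F_{\min},F(x_0)]$ and have disjoint interiors. On the $k$th one, $\dist(t,F(\Sigma))\le(C_0+\kappa)\|g_k\|^2$ by Lemma~\ref{lem:eb}. This interval therefore contributes at least $\kappa\|g_k\|/\sqrt{C_0+\kappa}$ to the integral, which proves \eqref{length}. Hence $x_k$ converges, and its limit $x_*$ is in $\Sigma$ by Lemma~\ref{lem:eb}.

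Inequality \eqref{contract} follows from \eqref{descent} and Lemma~\ref{lem:eb}. For large $k$ it applies with $F_*=F(x_*)$. Since $\kappa\|g_k\|^2\le F(x_k)-F(x_*)$, the steps decay geometrically.
\end{proof}

\subsection{The limit of the gradient descent method}

\begin{theorem}\label{thm:main}
Consider \eqref{gd} with $x_0\neq0$ and stepsizes in $[a,b]\subset(0,2/L)$.
\begin{enumerate}
\item If no iterate is zero, which is always the case when $b\le1/L$, then $x_k$ converges geometrically to some $x_*\in K(x_0)$ satisfying
$$
Ax_*=\lambda_*Bx_*,\qquad \|x_*\|_B=\frac{\gamma}{\gamma+\lambda_*}.
$$
\item Let $x_0$ be any point with $\nabla F(x_0)\ne0$, let $d=\dim K(x_0)$, and let $\alpha_d,\alpha_{d+1},\dots$ be arbitrary. For almost every $(\alpha_0,\dots,\alpha_{d-1})\in[a,b]^d$, no iterate is zero and
$$
\lambda_*=\lambda(x_0).
$$
In particular, if $A$ and $B$ have no common invariant subspace other than $\{0\}$ and $\R^N$, then $x_*$ is a global minimizer of $F$.
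\item For every sequence of stepsizes and almost every $x_0\in\R^N$, no iterate is zero and $\lambda_*=\lambda_1$.
\end{enumerate}
\end{theorem}

For $B=I$, the number $\lambda(x_0)$ is the eigenvalue in \cite[Theorem~2]{Kim}. Since $[a,b]$ may be arbitrarily short, part~2 applies to the constant stepsize method after an arbitrarily small random perturbation of its first $N$ stepsizes.

The proof needs three lemmas and a proposition. We begin near a saddle point. Part (b) of the following lemma is the classical cone estimate of stable manifold theory, in the two-trajectory form also used in \cite{Jin}.

\begin{lemma}\label{lem:saddle}
Let $u\in\Sigma$ have eigenvalue $\lambda>\lambda_1$. Let $P$ and $Q$ be the orthogonal projections onto the negative spectral subspaces of $H=\nabla^2F(u)$ and of $A-\lambda B$, respectively. There are $\theta,q\in(0,1)$ and a closed ball $U\not\ni0$, with center $u$ and radius $\rho>0$, such that $\psi(\xi)=\|P\xi\|-\theta\|\xi\|$ has the following properties.
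\begin{enumerate}[(a)]
\item If $y\in U$ and $Qy\ne0$, then $\psi(\xi)>0$ for some $\xi\in\spn\{y,Qy\}$.
\item If $z_0,\dots,z_\tau$ and $z_0',\dots,z_\tau'$ lie in $U$ and are generated by \eqref{gd} with the same stepsizes, then $\psi(z_0-z_0')\le2\rho q^\tau$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a unit vector $w$ in the range of $Q$ and $y$ near $u$, put
$$
\xi=w-\frac{\ip{Bu}{w}}{\ip{Bu}{y}}\,y .
$$
Then $\xi\perp Bu$, so $\ip{\xi}{H\xi}=\ip{\xi}{(A-\lambda B)\xi}$ by \eqref{hess}. At $y=u$ this equals $\ip{w}{(A-\lambda B)w}<0$. By compactness it is negative for all such $w$ and all $y$ in some closed ball about $u$. Then $P\xi\ne0$, and by compactness again $\|P\xi\|>\theta\|\xi\|$ for a fixed $\theta\in(0,1)$. Taking $w=Qy/\|Qy\|$ proves (a).

Let $-\nu$ be the negative eigenvalue of $H$ closest to $0$, and let $e_k=z_k-z_k'$. After shrinking the ball, we have
$$
e_{k+1}=(I-\alpha_kH)e_k+f_k,\qquad \|f_k\|\le\tfrac14a\nu\theta\|e_k\| .
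$$
The eigenvalues of $H$ are at most $L$, so $I-\alpha_kH$ is nonexpansive on $\ker P$. Write $p_k=\|Pe_k\|$ and $n_k=\|(I-P)e_k\|$. If $p_k\ge\theta n_k$, then $\|e_k\|\le2p_k/\theta$ and $\|f_k\|\le a\nu p_k/2$. Consequently
$$
p_{k+1}\ge(1+a\nu/2)p_k\ge\theta n_{k+1}.
$$
If $\psi(e_0)>0$, this applies inductively from $k=0$. With $q=(1+a\nu/2)^{-1}$ we get $\psi(e_0)\le p_0\le q^\tau p_\tau\le2\rho q^\tau$.
\end{proof}

By Lemma~\ref{lem:saddle}, we need to show that varying the stepsizes moves an iterate $y$ in the two directions $y$ and $Qy$. We use the following standard facts of real algebraic geometry \cite[Chapters~2, 3 and~9]{BCR}. Zariski closures are taken in $\C^N$, and $V_\R=V\cap\R^N$.

\begin{enumerate}[(F1)]
\item A set defined by a first order formula in semialgebraic sets is semialgebraic. The members of a semialgebraic family have a bounded number of connected components, each semialgebraic. Finite-to-one semialgebraic maps preserve dimension.
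\item Let $V$ be an irreducible variety of dimension $m$ that is the Zariski closure of $V_\R$. Then $V_\R$ has dimension $m$, and it is an $m$-dimensional manifold away from the singular locus of $V$. The real points of a proper subvariety, such as the singular locus, have $m$-dimensional Hausdorff measure zero. On $V_\R$, the words \emph{null} and \emph{almost every} refer to this measure.
\item Let $\varphi:\Omega\to\R^N$ be analytic and semialgebraic on a connected open set $\Omega\subset\R^n$. The Zariski closure $V$ of $\varphi(\Omega)$ is irreducible, and its dimension is the maximal rank of $D\varphi$. Since a nonzero analytic function vanishes only on a null set, at almost every point $\varphi$ is a submersion into the nonsingular part of $V_\R$. In particular, preimages of null subsets of $V_\R$ are Lebesgue null.
\item (\L ojasiewicz's inequality.) If $f_1,f_2$ are continuous semialgebraic functions on a compact set and $f_1$ vanishes wherever $f_2$ does, then $|f_1|\le C|f_2|^{1/p}$ for some $C,p>0$.
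\end{enumerate}

\begin{definition}
An irreducible variety $V\subset\C^N$ of positive dimension is \emph{admissible} if it is the Zariski closure of $V_\R$ and
$$
(c_0I+c_1A+c_2B)V\subset V\qquad\text{for all }c_0,c_1,c_2\in\C .
$$
\end{definition}

An admissible $V$ is a cone, and $T_\alpha$ maps $V_\R\setminus\{0\}$ into $V_\R$. Factoring into linear factors shows that $V$ is invariant under every polynomial in a matrix $c_1A+c_2B$. The projection $Q$ of Lemma~\ref{lem:saddle} is a polynomial in $A-\lambda B$, so
\begin{equation}\label{plane}
\spn\{y,Qy\}\subset V_\R\qquad\text{for }y\in V_\R .
\end{equation}
If $y$ is nonsingular, this subspace lies in the tangent space of $V_\R$ at $y$.

\begin{lemma}\label{lem:rigid}
Let $\varphi$ and $V$ be as in (F3), with $Y=\varphi(\Omega)\subset\R^N\setminus\{0\}$. Suppose that $g$ is not identically zero on $Y$ and that $y+tg(y)\in V$ for all $y\in Y$ and $t\in\R$. Then $V$ is admissible.
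\end{lemma}

\begin{proof}
Let $h(x)=x^TBx$, regarded as a polynomial on $\C^N$. As $V$ is algebraic, it contains the complex lines
\begin{equation}\label{lines}
y+t(\|y\|_BMy-\gamma By),\qquad t\in\C,\ y\in Y .
\end{equation}
In particular $\dim V\geq1$. We write $x\wedge x'$ for the array with entries $x_ix_j'-x_jx_i'$.

\emph{Case 1: $y\wedge g(y)=0$ for all $y\in Y$.} Then $\C y\subset V$ whenever $g(y)\ne0$. Such $y$ are dense in $Y$, so $V$ is a cone. Squaring the entries of $\|y\|_B\,y\wedge My=\gamma\,y\wedge By$ gives
$$
h(x)(x\wedge Mx)_{ij}^2=\gamma^2(x\wedge Bx)_{ij}^2\quad\text{on }V .
$$
The two sides are homogeneous of degrees $6$ and $4$, so both vanish on the cone $V$. Hence every $y\in Y$ is a common eigenvector of $M$ and $B$, and $(c_0I+c_1A+c_2B)y\in\C y\subset V$. By Zariski density, $V$ is admissible.

\emph{Case 2: $y\wedge g(y)$ is not identically zero on $Y$.} We first show that either sign of the square root may be used in \eqref{lines}:
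\begin{equation}\label{both}
x+t(rMx-\gamma Bx)\in V\quad\text{whenever }x\in V,\ t,r\in\C,\ r^2=h(x).
\end{equation}
Fix $t$ and a polynomial $f$ vanishing on $V$. There are polynomials $f_0,f_1$ with
$$
f(x+t(rMx-\gamma Bx))=f_0(x)+rf_1(x)\quad\text{whenever }r^2=h(x).
$$
By \eqref{lines}, $f_0^2=hf_1^2$ on $Y$, hence on $V$. Suppose that $f_1$ is not identically zero on $Y$. By analyticity on the connected set $\Omega$, there is $y\in Y$ with both $f_1(y)\ne0$ and $y\wedge g(y)\ne0$. On the line $y+\C g(y)\subset V$, the quadratic $h$ has two simple zeros, by the strict Cauchy--Schwarz inequality. So $hf_1^2$ has a zero of odd order on this line and cannot equal $f_0^2$. Thus $f_1$, and with it $f_0$, vanishes on $V$. This proves \eqref{both}.

Next, apply $f$ to \eqref{both}, differentiate at $t=0$, and add the results for $r$ and $-r$. We obtain $Df(x)Bx=0$ on $V$. So the ideal of $V$ is preserved by the derivation $f\mapsto Df(x)Bx$. For $x\in V$, all derivatives of $\tau\mapsto f(e^{\tau B}x)$ then vanish at $0$, and therefore
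\begin{equation}\label{flow}
e^{\tau B}V=V\qquad\text{for all }\tau\in\C .
\end{equation}

We claim that $(I+tB)y\in V$ for $y\in Y$ and $t\in\C$. If $y$ is an eigenvector of $B$, then \eqref{flow} gives $\C y\subset V$. Otherwise $h(e^{\tau B}y)$ is a linear combination, with positive coefficients, of at least two distinct exponentials in $\tau$. By Hadamard's factorization theorem, an entire function of exponential type without zeros is a single exponential. So $h(z)=0$ for some $z=e^{\tau B}y\in V$. Now \eqref{both} with $r=0$ gives $(I+tB)z\in V$ for all $t$, and applying $e^{-\tau B}$ proves the claim.

By density, $(I+tB)V\subset V$. Hence $p(B)V\subset V$ for every polynomial with $p(0)=1$. As $B$ is invertible, $p$ can be chosen equal to any given constant on the spectrum of $B$. So $V$ is a cone.

Finally, let $y\in Y$ and $\zeta\in\C\setminus\{0\}$. Apply \eqref{both} with $x=\zeta y$ and $r=\zeta\|y\|_B$, and divide by $\zeta$:
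$$
y+t\zeta\|y\|_BMy-t\gamma By\in V .
$$
The pairs $(t\zeta\|y\|_B,-t\gamma)$ are dense in $\C^2$. Since $V$ is a closed cone, $(c_0I+c_1M+c_2B)y\in V$ for all $c_0,c_1,c_2$. By Zariski density, $V$ is admissible.
\end{proof}

For a fixed $x_0$, allow all real stepsizes for the moment. Let $D_n$ be the set of $(\alpha_0,\dots,\alpha_{n-1})\in\R^n$ for which $x_1,\dots,x_n$ are nonzero, and let $\varphi_n(\alpha)=x_n$. The set $D_n$ is open and semialgebraic, and $\varphi_n$ is analytic and semialgebraic on it.

\begin{lemma}\label{lem:reach}
Let $x_0\notin\Sigma\cup\{0\}$ and $n\ge d=\dim K(x_0)$. Then $D_n$ has full measure. For each connected component $\Omega$ of $D_n$, the Zariski closure $V$ of $\varphi_n(\Omega)$ is admissible, and $\spn V_\R=K(x_0)$.
\end{lemma}

\begin{proof}
A line meets $\Sigma\cup\{0\}$ in finitely many points, because $\Sigma$ lies on finitely many ellipsoids. By induction and Fubini's theorem, all of $x_1,\dots,x_n$ lie outside $\Sigma\cup\{0\}$ for almost every $\alpha$.

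For $k\le n$, let $\Omega_k$ be the component of $D_k$ containing the projection of $\Omega$, and let $V_k$ be the Zariski closure of $\varphi_k(\Omega_k)$, with $V_0=\{x_0\}$. The formula
$$
\varphi_{k+1}(\alpha,t)=\varphi_k(\alpha)-tg(\varphi_k(\alpha))
$$
is analytic on all of $\Omega_k\times\R$, of which $\Omega_{k+1}$ is an open subset. So $V_{k+1}$ is also the Zariski closure of $\varphi_{k+1}(\Omega_k\times\R)$, and we use this to define $V_{n+1}$. Taking $t=0$ shows that $V_0\subset V_1\subset\dots\subset V_{n+1}$.

These varieties are irreducible and lie in the complexification of $K(x_0)$. Each strict inclusion raises the dimension, and $V_1$ is a line. Hence $V_k=V_{k+1}$ for some $1\le k\le d$. Lemma~\ref{lem:rigid} applies to $\varphi_k$ on $\Omega_k$ and shows that $V_k$ is admissible. Later iterates cannot leave $V_k$, so $V=V_k$. Finally, $\spn V_\R$ is a subspace of $K(x_0)$ that contains $x_0$ and is invariant under $A$ and $B$.
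\end{proof}

\begin{proposition}\label{prop:ae}
Let $V$ be admissible, and let $\lambda_V$ be the smallest eigenvalue of \eqref{gep} on the invariant subspace $K=\spn V_\R$. For every sequence of stepsizes in $[a,b]$ and almost every $x_0\in V_\R$, no iterate is zero and the limit has eigenvalue $\lambda_V$.
\end{proposition}

\begin{proof}
Let $m=\dim V$. Call a stepsize $\alpha$ \emph{regular} if $\alpha M$ is not the identity on $K$.

\emph{Step 1: for regular $\alpha$, the preimage in $V_\R\setminus\{0\}$ of a null set under $T_\alpha$ is null.} Suppose that $x^T(I-\alpha M)x$ vanished on $V$. Let $E$ be the spectral projection of $M$ for an eigenvalue $\mu$. For $x\in V_\R$ we have $Ex\in V_\R$, so $(1-\alpha\mu)\|Ex\|^2=0$. This gives $\alpha M=I$ on $K$, a contradiction. Hence $x^T(I-\alpha M)x\ne0$ almost everywhere on $V_\R$.

For such $x$ and $t>0$, \eqref{hess} gives
$$
\det DT_\alpha(tx)=\det\big(I-\alpha M+t^{-1}\alpha G(x)\big).
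$$
Diagonalizing $G(x)$, we see that the coefficient of $t^{-(N-1)}$ is a positive multiple of $x^T(I-\alpha M)x$. Thus the semialgebraic set
$$
X_\alpha=\{x\in V_\R: x^T(I-\alpha M)x\ne0,\ \det DT_\alpha(x)=0\}
$$
meets each ray in finitely many points. The map $(t,x)\mapsto tx$ from $(0,\infty)\times X_\alpha$ to $V_\R$ is finite-to-one, so $\dim X_\alpha\le m-1$. Therefore $T_\alpha$ is a local diffeomorphism of $\R^N$ at almost every point of $V_\R$, and the claim follows.

\emph{Step 2: all stepsizes are regular.} By Step~1, for almost every $x_0$ no iterate is zero. The limit then lies in $K$, so its eigenvalue is at least $\lambda_V$. Cover the compact set of critical points with eigenvalue greater than $\lambda_V$ by the interiors of finitely many balls from Lemma~\ref{lem:saddle}, centered at such points. Fix one of these balls $U$, with its $\lambda$, $Q$ and $\psi$, and fix $n\geq0$. Let $Z$ be the closed set of points of $V_\R$ whose whole trajectory with stepsizes $\alpha_n,\alpha_{n+1},\dots$ stays in $U$. By Step~1, it suffices to prove that $Z$ is null.

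Since $\lambda>\lambda_V$, the matrix $A-\lambda B$ is not positive semidefinite on $K$. So $Q$ does not vanish on $K$, and $Qz\ne0$ for almost every $z\in V_\R$. If $Z$ were not null, it would contain a density point $z$ that is nonsingular and satisfies $Qz\ne0$. By \eqref{plane} and Lemma~\ref{lem:saddle}(a), the open cone $\{\psi>0\}$ contains a tangent vector to $V_\R$ at $z$. As $z$ is a density point, some $z'\in Z$ satisfies $\psi(z'-z)>0$. This contradicts Lemma~\ref{lem:saddle}(b) as $\tau\to\infty$.

\emph{Step 3: some stepsize is not regular.} Then $M=\mu I$ on $K$, and we can follow one component as in \cite{Kim}. Let $n$ be the first index with $\alpha_n=1/\mu$. Let $\beta$ be the largest eigenvalue of $B$ on $K$, with eigenvector $v\in K$, so that $\gamma+\lambda_V=\mu/\beta$. By Step~1, for almost every $x_0$ the iterate $x_n$ is defined and $\ip{v}{x_n}\ne0$. We have $\mu x_{n+1}=\gamma Bx_n/\|x_n\|_B$, so the Cauchy--Schwarz inequality gives
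$$
F(x_{n+1})\le\frac\mu2\|x_{n+1}\|^2-\gamma\frac{\ip{x_{n+1}}{Bx_n}}{\|x_n\|_B}=-\frac\mu2\|x_{n+1}\|^2<0 .
$$
By \eqref{descent}, $F(x_k)<0$ and $x_k\ne0$ for all $k>n$. On $K$ we have $F(x)\ge\frac{\mu}{2\beta}\|x\|_B^2-\gamma\|x\|_B$, so $s(x_k)\beta>\mu/2$ for $k>n$. Now
$$
\ip{v}{x_{k+1}}=\big(1-\alpha_k(\mu-s(x_k)\beta)\big)\ip{v}{x_k}.
$$
The factor is positive for $k=n$, and it exceeds $1-bL/2>0$ for $k>n$. If the limit had an eigenvalue greater than $\lambda_V$, then $\lim s(x_k)\beta>\mu$. The factors would eventually exceed a constant greater than $1$, contradicting the boundedness of $x_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $b\le1/L$, then
\begin{equation}\label{away}
\ip{T_\alpha x}{x}=\ip{(I-\alpha M)x}{x}+\alpha\gamma\|x\|_B\ge a\gamma\|x\|_B>0,
\end{equation}
so no iterate is zero. The rest of part~1 follows from Lemma~\ref{lem:length} and the invariance of $K(x_0)$.

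For part~2, take a component $\Omega$ of $D_d$ and the variety $V$ of Lemma~\ref{lem:reach}, for which $\lambda_V=\lambda(x_0)$. By Proposition~\ref{prop:ae} with the stepsizes $\alpha_d,\alpha_{d+1},\dots$, the conclusion holds unless $x_d$ lies in a null subset of $V_\R$. By (F3), this excludes a null subset of $\Omega$. There are finitely many components, and $D_d$ has full measure.

Part~3 is Proposition~\ref{prop:ae} with $V=\C^N$.
\end{proof}

\subsection{A global rate of convergence}

Theorem~\ref{thm:main} does not bound the time spent near saddle points, and we now turn to this. Let $W$ be the smallest subspace that contains $E_1=\ker(A-\lambda_1B)$ and is invariant under $A$ and $B$. Let $\Pi$ be the orthogonal projection onto $W$, and define
$$
\Delta(x)=\|\nabla F(x)\|\,\|\Pi x\| .
$$
We note that
\begin{equation}\label{visible}
\lambda(x)=\lambda_1\quad\Longleftrightarrow\quad\Pi x\ne0 .
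\end{equation}
Indeed, orthogonal complements of common invariant subspaces are invariant. If $\Pi x=0$, then $K(x)\subset W^\perp$ contains no nonzero vector of $E_1$. Conversely, suppose that $\lambda(x)>\lambda_1$. The orthogonal projection onto $K(x)$ commutes with $A$ and $B$, so it maps $E_1$ into $E_1\cap K(x)=\{0\}$. Thus $E_1\subset K(x)^\perp$, and hence $W\subset K(x)^\perp$.

\begin{theorem}\label{thm:rate}
Let the stepsizes be independent and uniformly distributed on $[a,b]\subset(0,1/L)$, and let $R>0$. There are $C,c>0$, depending only on $A,B,\gamma,a,b,R$, such that for every $x_0$ with $0<\|x_0\|\le R$ and $\Delta(x_0)>0$,
$$
\mathbb{E}\big[F(x_k)-F_{\min}\big]\le\frac{Ce^{-ck}}{\Delta(x_0)},\qquad k\ge0 .
$$
In particular, $F(x_k)-F_{\min}\le\varepsilon$ with probability at least $1-\delta$ as soon as $k\ge c^{-1}\log\big(C/(\varepsilon\delta\Delta(x_0))\big)$.
\end{theorem}

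If $\Delta(x_0)=0$ and $x_0$ is not a global minimizer, then no choice of stepsizes leads to one. So the theorem covers every initial point from which a global minimizer can be reached.

We make two observations before the proof. By \eqref{away}, $\|T_\alpha x\|\ge r_0$ for a constant $r_0>0$. Hence all $x_k$ with $k\ge1$ lie in
$$
X=\{x:\|x\|\ge r_0,\ F(x)\le LR^2/2\},
$$
which is compact, semialgebraic and mapped into itself by each $T_\alpha$.

Next, let $\eta=1-bL>0$. The matrix $I-\alpha S(x)$ commutes with $\Pi$ and its eigenvalues are at least $\eta$, so $\|\Pi T_\alpha x\|\ge\eta\|\Pi x\|$. By convexity of $\|\cdot\|_B$, we have $\ip{g(x')-g(x)}{x'-x}\le L\|x'-x\|^2$. With $x'=T_\alpha x$ this gives $\ip{g(x')}{g(x)}\ge\eta\|g(x)\|^2$. Therefore
\begin{equation}\label{decay}
\Delta(x_k)\ge\eta^{2k}\Delta(x_0).
\end{equation}

\begin{lemma}\label{lem:stuck}
In the setting of Theorem~\ref{thm:rate}, let $U$ be a ball from Lemma~\ref{lem:saddle}. There are $C,c>0$ such that, for all initial points $x\in X$ with $\Delta(x)>0$ and all integers $\tau\ge0$,
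$$
\mathbb{P}(x_N,\dots,x_{N+\tau}\in U)\le Ce^{-c\tau}/\Delta(x).
$$
\end{lemma}

\begin{proof}
Let $\Lambda=[a,b]^N$, and let $\varphi(x,\alpha)$ be the $N$th iterate from $x$ with stepsizes $\alpha\in\Lambda$. This map is semialgebraic, and it is analytic near the compact set $X\times\Lambda$. The function
$$
\sigma(x,\alpha)=\max_{\|w\|\le1}\psi\big(D_\alpha\varphi(x,\alpha)w\big)\ge0
$$
is continuous and semialgebraic. We write $|\cdot|$ for Lebesgue measure.

\emph{Step 1: if $\Delta(x)>0$, then $\sigma(x,\alpha)>0$ for almost every $\alpha$ with $\varphi(x,\alpha)\in U$.} By \eqref{visible}, $\lambda(x)=\lambda_1$, so $Q$ does not vanish on $K(x)$. By Lemma~\ref{lem:reach} and (F3), for almost every $\alpha$ the point $y=\varphi(x,\alpha)$ is a nonsingular point of an admissible variety, $Qy\ne0$, and $D_\alpha\varphi$ maps onto the tangent space at $y$. The claim follows from \eqref{plane} and Lemma~\ref{lem:saddle}(a).

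\emph{Step 2: for some $p>0$ and all $t>0$, the set
$$
E(x,t)=\{\alpha\in\Lambda:\varphi(x,\alpha)\in U,\ \sigma(x,\alpha)\le t\}
$$
satisfies $|E(x,t)|\le Ct^{1/p}/\Delta(x)$.} Consider the triples $(x,\alpha,r)$ with $x\in X$ and $r\ge0$ for which the cube $\alpha+[0,r]^N$ lies in $\Lambda$ and is mapped into $U$ by $\varphi(x,\cdot)$. They form a compact semialgebraic set. On it, the maximum $\hat\sigma$ of $\sigma(x,\cdot)$ over the cube is continuous and semialgebraic. By Step~1, $\hat\sigma=0$ implies $r\Delta(x)=0$. So (F4) gives $r\Delta(x)\le C_1\hat\sigma^{1/p}$. It follows that $E(x,t)$ contains no such cube of side $r=2C_1t^{1/p}/\Delta(x)$.

With this $r$ and the standard basis vectors $\mathbf e_i$, put
$$
E^{(0)}=E(x,t),\qquad E^{(i)}=\{\alpha:\alpha+[0,r]\mathbf e_i\subset E^{(i-1)}\}.
$$
Then $E^{(N)}=\emptyset$. By (F1), a line parallel to $\mathbf e_i$ meets $E^{(i-1)}$ in a number of intervals that is bounded independently of the line and of $x,t,r$. Passing to $E^{(i)}$ removes length at most $r$ from each interval. By Fubini's theorem, $|E^{(i-1)}|\le|E^{(i)}|+Cr$, and the claim follows.

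\emph{Step 3.} Fix $\alpha_N,\dots,\alpha_{N+\tau-1}$, and let $Z$ be the set of $\alpha\in\Lambda$ for which $x_N,\dots,x_{N+\tau}\in U$. Let $0<t\le1$. The second derivatives of $\varphi$ are bounded on $X\times\Lambda$. So we can divide $\Lambda$ into congruent cubes of side $\delta\ge ct$, on each of which $D_\alpha\varphi(x,\cdot)$ varies by at most $t/4$ in operator norm.

Suppose that one of these cubes contains a point $\alpha$ with $\sigma(x,\alpha)>t$. Choose a unit vector $w$ with $\psi(D_\alpha\varphi(x,\alpha)w)>t$. The function $\psi$ is positively homogeneous and $2$-Lipschitz. Hence, for $\alpha'$ and $\alpha'+\zeta w$ in the cube with $\zeta>0$,
$$
\psi\big(\varphi(x,\alpha'+\zeta w)-\varphi(x,\alpha')\big)\ge\zeta t/2 .
$$
If both points belong to $Z$, Lemma~\ref{lem:saddle}(b) gives $\zeta\le4\rho q^\tau/t$. Integrating over the lines parallel to $w$, we find that $Z$ has measure at most $C\delta^{N-1}q^\tau/t$ in this cube.

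There are at most $C\delta^{-N}$ cubes, and the part of $Z$ in the remaining cubes lies in $E(x,t)$. Thus
$$
|Z|\le Cq^\tau t^{-2}+Ct^{1/p}/\Delta(x).
$$
We take $t=q^{\tau/3}$, use that $\Delta$ is bounded on $X$, and integrate over the stepsizes that were fixed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $U_0$ be the open set on which $F$ is strictly closer to $F_{\min}$ than to any other critical value. Cover the critical points that are not global minimizers by the interiors of balls $U_1,\dots,U_l$ from Lemma~\ref{lem:saddle}. By compactness, there is $\varepsilon_0>0$ such that each ball of radius $\varepsilon_0$ centered in $\Sigma$ lies in one of $U_0,\dots,U_l$.

By \eqref{length}, $\sum_k\|g(x_k)\|\le\ell$ for a constant $\ell$ that does not depend on the stepsizes or on $x_0$ with $0<\|x_0\|\le R$. Fix an integer $J>(C_0+b)\ell/\varepsilon_0$. For integers $n\ge N$ and $\omega\ge3$, put $t_j=\omega^jn$. For every trajectory there is $0\le j<J$ with
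$$
\sum_{t_j\le k<t_{j+1}}\|g(x_k)\|\le\ell/J .
$$
By Lemma~\ref{lem:eb}, $x_{t_j}$ is within $C_0\ell/J$ of $\Sigma$, and the iterates move by at most $b\ell/J$ until time $t_{j+1}$. So $x_{t_j},\dots,x_{t_{j+1}}$ all lie in a single $U_i$.

For given $j$ and $i\ge1$, we estimate the probability of this event by conditioning on $x_{t_j}$. We use Lemma~\ref{lem:stuck} with $\tau=t_{j+1}-t_j-N\ge(\omega-2)t_j$, together with \eqref{decay}. The probability is at most
$$
\frac{Ce^{-c(\omega-2)t_j}\eta^{-2t_j}}{\Delta(x_0)}\le\frac{Ce^{-n}}{\Delta(x_0)},
$$
once $\omega$ is fixed large enough. Sum over the finitely many $i\ge1$ and $j<J$. Outside an event of probability at most $Ce^{-n}/\Delta(x_0)$, the trajectory enters $U_0$ by time $t_J$. It then stays in $U_0$, and \eqref{contract} gives
$$
F(x_k)-F_{\min}\le C(1-\kappa/C_0)^{k-t_J},\qquad k\ge t_J .
$$
On the exceptional event we use $F(x_k)-F_{\min}\le LR^2/2-F_{\min}$. Now take $n=\lfloor k/(2\omega^J)\rfloor$. Since $\Delta(x_0)$ is bounded for $0<\|x_0\|\le R$, the bound on the expectation follows, and the finitely many $k$ with $n<N$ are absorbed in $C$. The last assertion is Markov's inequality.
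\end{proof}

\section{Some variants}\label{sec:variants}

Our results apply equally to gradients taken in another inner product.

\begin{corollary}\label{cor:prec}
Let $\Gamma$ be symmetric and positive definite. Theorem~\ref{thm:main} holds for $x_{k+1}=x_k-\alpha_k\Gamma\nabla F(x_k)$, provided that $L$ is the largest eigenvalue of $\Gamma M$ and $K(x_0)$ is the smallest subspace containing $x_0$ that is invariant under $\Gamma A$ and $\Gamma B$.
\end{corollary}

\begin{proof}
In the variable $\Gamma^{-1/2}x$, this is \eqref{gd} for the pair $\Gamma^{1/2}A\Gamma^{1/2}$, $\Gamma^{1/2}B\Gamma^{1/2}$.
\end{proof}

The same substitution transfers Theorem~\ref{thm:rate}. For $\Gamma=B^{-1}$, the choice in \cite[Corollary~2]{Kim}, the space $K(x_0)$ is the Krylov space of $B^{-1}A$. It misses $E_1$ whenever $x_0$ is $B$-orthogonal to $E_1$. By Theorem~\ref{thm:main}, this obstruction disappears for generic pairs when $B$ is \emph{not} inverted.

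The method of proof also covers polynomial functionals, such as the quartic penalty functional discussed in \cite{Kim}. For a quadratic functional, an initial point escapes a nondegenerate saddle point if it has a component in the unstable subspace. With random stepsizes, this linear criterion holds for every polynomial, however far the initial point is from the saddle point.

\begin{theorem}\label{thm:poly}
Let $f$ be a real polynomial on $\R^N$, and let $u$ be a critical point at which $H=\nabla^2f(u)$ is invertible. Let $P$ be the orthogonal projection onto the negative spectral subspace of $H$. Let the $\alpha_k$ be independent and uniformly distributed on $[a,b]$, where $0<a<b$ and all eigenvalues of $H$ are less than $2/b$. If $P(x_0-u)\ne0$, then with probability one the sequence $x_{k+1}=x_k-\alpha_k\nabla f(x_k)$ does not converge to $u$.
\end{theorem}

\begin{proof}
We may take $u=0$. The maps $\varphi_n:\alpha\mapsto x_n$ are polynomial on $\R^n$, and the Zariski closures $V_n$ of their images form an increasing chain of irreducible varieties. So $V:=V_k=V_{k+1}$ for some $k\le N$. Then $x-t\nabla f(x)\in V$ for all $x\in V$ and $t\in\C$, and $V_n=V$ for all $n\ge N$. If $0\notin V$, there is nothing to prove.

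Otherwise, let $\mathcal T$ be the tangent cone of $V$ at $0$. This is the set of limits $\xi=\lim t_jz_j$ with $t_j\in\C$, $z_j\in V$ and $z_j\to0$. It is an algebraic cone of dimension $\dim V$ \cite[Chapter~9, \S7]{CLO}. For such $\xi$, the points $z_j+t_j\nabla f(z_j)\in V$ converge to $H\xi$. So $H\mathcal T\subset V$, and equality holds by dimension and irreducibility. Thus $V$ is a cone.

For $x\in V$, the points $\epsilon^{-1}(\epsilon x-t\nabla f(\epsilon x))$ therefore lie in $V$. Letting $\epsilon\to0$ gives $(I-tH)x\in V$. Hence $V$ is invariant under all polynomials in $H$, and in particular under $I+tP$. As $x_0\in V$ and $Px_0\ne0$, the vector $Pz$ is a nonzero tangent vector at almost every $z\in V_\R$.

The proof of Lemma~\ref{lem:saddle}(b) applies to $f$ with $\theta=1/2$ and a small ball $U$, and $\psi(Pz)>0$ when $Pz\neq0$. The density argument in Step~2 of Proposition~\ref{prop:ae} now shows that, for fixed $\alpha_n,\alpha_{n+1},\dots$, the points of $V_\R$ whose trajectory stays in $U$ form a null set. For $n\ge N$, its preimage under $\varphi_n$ is null by (F3). Fubini's theorem and a union over $n$ finish the proof.
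\end{proof}

\section{Examples and sharpness}\label{sec:examples}

Suppose that $B$ has simple eigenvalues and that the nonzero off-diagonal entries of $A$, in an orthonormal eigenbasis of $B$, form a connected graph. This holds for generic pairs. It also holds when $A$ is a finite difference Laplacian on a connected grid and $B$ is diagonal with distinct positive entries. An invariant subspace of $B$ is spanned by some of the basis vectors, so $K(x)=\R^N$ for every $x\ne0$. Theorem~\ref{thm:main} then yields a global minimizer from every noncritical point, and Theorem~\ref{thm:rate} holds with $\Delta(x_0)=\|x_0\|\,\|\nabla F(x_0)\|$. This includes an exact eigenvector for $\lambda_N$ with $\|x_0\|_B\ne\gamma/(\gamma+\lambda_N)$, from which inverse iteration and gradient methods for the Rayleigh quotient make no progress.

For such pairs, no single sequence of stepsizes need work for all noncritical initial points. So the words ``almost every'' cannot be removed from part~2 of Theorem~\ref{thm:main}.

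\begin{proposition}\label{prop:sharp}
Let $N\ge2$, let the eigenvalues of \eqref{gep} be simple, and let $b\le1/L$. For every sequence of stepsizes in $[a,b]$, there is a noncritical $x_0\ne0$ whose limit is not a global minimizer.
\end{proposition}

\begin{proof}
The set $\Sigma$ is finite, and there are two global minimizers $\pm u$. Let $O_\pm$ be the sets of initial points with limit $\pm u$. By \eqref{length}, the remaining length of a trajectory is small once an iterate is close to $\pm u$. Since each $x_k$ depends continuously on $x_0$, the sets $O_\pm$ are open. They are disjoint, and $O_-=-O_+$ because $T_\alpha$ is odd. Hence they cannot cover a sphere centered at the origin, which is connected. We choose such a sphere disjoint from $\Sigma$.
\end{proof}

\begin{remark}
The bound $2/L$ cannot be increased for any pair $A,B$. If $v$ is a unit vector with $Mv=Lv$, then $\ip{v}{x_{k+1}}=(1-\alpha_kL)\ip{v}{x_k}+O(1)$, because $Bx/\|x\|_B$ is bounded. So for $a>2/L$ the iterates diverge whenever $|\ip{v}{x_0}|$ is large.

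The logarithmic dependence on $\Delta(x_0)$ in Theorem~\ref{thm:rate} is also of the right order. On $X$, one step multiplies $\|\Pi x\|$, and the distance to a given critical point, by at most a constant. An initial point at distance $\epsilon$ from $W^\perp$ or from a saddle point thus needs at least of order $\log(1/\epsilon)$ steps.
\end{remark}

\section{Conclusion}

We have extended the description of the limit in \cite[Theorem~2]{Kim} from $B=I$ to all symmetric definite pairs and to the full range of stepsizes, without inverting $B$. With generic stepsizes, gradient descent finds the smallest eigenvalue that products with $A$ and $B$ can reach from the given noncritical initial point. With independent uniform stepsizes below $1/L$, the number of steps needed to approach a global minimizer is logarithmic in the accuracy, in the failure probability and in $\Delta(x_0)$.

Two questions remain. The constants in Theorem~\ref{thm:rate} come from compactness and from \L ojasiewicz's inequality, and we have no explicit bound for them in terms of $N$, the spectral gaps and the condition numbers. Also, constant sequences of stepsizes form a null set, so we do not know whether part~2 of Theorem~\ref{thm:main} holds with a single randomly chosen constant stepsize.

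\begin{thebibliography}{99}
\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews, Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16 (2005), 531--547.
\bibitem{AKSV} F. Alimisis, D. Kressner, N. Shao and B. Vandereycken, A preconditioned inverse iteration with an improved convergence guarantee, arXiv:2412.14665.
\bibitem{Auch} G. Auchmuty, Unconstrained variational principles for eigenvalues of real symmetric matrices, SIAM J. Math. Anal. 20 (1989), 1186--1207.
\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry, Springer, 1998.
\bibitem{CLL} Z. Chen, Y. Li and J. Lu, On the global convergence of randomized coordinate gradient descent for non-convex optimization, arXiv:2101.01323.
\bibitem{CLO} D. Cox, J. Little and D. O'Shea, Ideals, Varieties, and Algorithms, 3rd ed., Springer, 2007.
\bibitem{HF} U. Helmke and P. A. Fuhrmann, Controllability of matrix eigenvalue algorithms: the inverse power method, Systems Control Lett. 41 (2000), 57--66.
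\bibitem{JS} B. Jakubczyk and E. D. Sontag, Controllability of nonlinear discrete-time systems: a Lie-algebraic approach, SIAM J. Control Optim. 28 (1990), 1--33.
\bibitem{Jin} C. Jin, R. Ge, P. Netrapalli, S. M. Kakade and M. I. Jordan, How to escape saddle points efficiently, Proc. ICML, 2017.
\bibitem{Jordan} J. Jordan, Reachable Sets of Numerical Iteration Schemes: A System Semigroup Approach, dissertation, Universit\"at W\"urzburg.
\bibitem{Kim} Y. Kim, An unconstrained framework for eigenvalue problems, arXiv:1611.09707.
\bibitem{KN} A. V. Knyazev and K. Neymeyr, Gradient flow approach to geometric convergence analysis of preconditioned eigensolvers, arXiv:0801.3099.
\bibitem{Lee} J. D. Lee, M. Simchowitz, M. I. Jordan and B. Recht, Gradient descent converges to minimizers, arXiv:1602.04915.
\bibitem{LX} X. Liu and Y. Xia, Split-Merge revisited: a scalable approach to generalized eigenvalue problems, arXiv:2507.02389.
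\bibitem{MB1} A.-A. Mu\c{s}at and N. Boumal, Gradient descent avoids strict saddles with a simple line-search method too, arXiv:2507.13804.
\bibitem{MB2} A.-A. Mu\c{s}at and N. Boumal, A non-autonomous center-stable set theorem for saddle avoidance in optimization, arXiv:2603.02782.
\bibitem{SM} H. Schaeffer and S. G. McCalla, Extending the step-size restriction for gradient descent to avoid strict saddle points, arXiv:1908.01753.
\end{thebibliography}

\end{document}
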